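\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,times}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[most]{tcolorbox}
\tcbset{keyresult/.style={colback=gray!15,colframe=white,boxrule=0pt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\title{Preference Elicitation beyond Linear Utilities\\ and the Optimal Welfare of Surveys with Few Sittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy can be aligned with a community by surveying its members about outcomes and then maximizing their average utility. Existing guarantees for this approach assume linear utilities, which exclude diminishing returns and concern for the worst-off group. We allow arbitrary monotone concave utilities and keep the main constraint of a survey: a participant can be consulted only once or a few times. We determine the welfare that is lost. With $m$ stakeholders, $d$ objectives, and $k$ sittings per stakeholder, the optimal regret is
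\[
(d/m)^{1-1/(2^{k+1}-1)}
\]
up to logarithmic factors, for every fixed $k$ and all $m$ from $d$ to $2^{\Omega(d)}$. The exponent is $2/3$ for one sitting and $6/7$ for two, whereas random sampling gives $1/2$. Our algorithm asks each stakeholder $O(d\log^2 m)$ pairwise comparisons, nearly the number needed to learn a linear utility. Our lower bound holds even when exponentially many queries are allowed. Surveys that question stakeholders independently of one another have constant regret, already for utilities with two affine pieces.
\end{abstract}

\section{Introduction}

Policies that act for a community must trade off objectives on which its members disagree. \citet{Zil26} proposed to settle these tradeoffs by asking stakeholders to compare system-level outcomes. Their framework learns a utility function for each person, averages these functions, and optimizes a policy for the average. They applied it to heart transplant allocation, where the objectives include survival, equity, and travel distance.

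The guarantees of that framework require linear utilities. Its authors support this choice by proving that arbitrary monotone utilities need exponentially many queries. The standard economic model of preferences, concave utility, lies between these two cases. A stakeholder who cares more about a group's transplant rate when that rate is low has a concave utility that no weight vector represents.

If stakeholders could be recalled at will, concave utilities would pose an ordinary convex optimization problem. A cutting plane method would return to every person at each of its $\widetilde O(d)$ iterations. Human participants are not available in this way. In the study of \citet{Zil26}, 22 of the 48 people who started a single survey left before finishing it.

Limited access creates a circular problem. A concave utility is too complex to learn everywhere, so it must be probed near the best outcome. The location of that outcome depends on people who have not yet been heard. By the time they have been heard, the earlier participants are gone.

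\begin{tcolorbox}[keyresult]
How much welfare is lost when utilities are concave and each stakeholder can be consulted only $k$ times?
\end{tcolorbox}

\subsection{Our contributions}

We first show that eliciting each utility separately cannot work. Even if the feasible outcomes are known and every utility has only two affine pieces, such a survey loses a constant amount of welfare unless it asks exponentially many queries (Proposition~\ref{prop:independent}).

We then give an algorithm that uses earlier participants to decide what to ask later ones (Theorem~\ref{thm:upper}). It bounds each utility from above by a few tangent planes, added in levels. Early levels make large corrections and are measured on almost everyone. Late levels make small corrections, so the few people who remain suffice to measure them. The algorithm needs no smoothness, strong concavity, or Lipschitz condition.

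Finally, we prove a matching lower bound for every fixed number of sittings (Theorem~\ref{thm:lower}). It allows the protocol to schedule people adaptively and to ask $2^{\Omega(d)}$ queries.

\begin{tcolorbox}[keyresult]
With $k$ sittings per stakeholder, the optimal regret is $\widetilde\Theta\big((d/m)^{1-1/(2^{k+1}-1)}\big)$. It is attained with $\widetilde O(d)$ comparisons per stakeholder, and no subexponential number of comparisons improves the rate.
\end{tcolorbox}

Here and below, a tilde hides factors polylogarithmic in $m$. Table~\ref{tab:rates} lists the first cases. Dropping linearity thus hardly lengthens the questionnaire. The resource that limits welfare is the number of sittings.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Survey} & \textbf{Optimal regret} & \textbf{Community size for regret $\eps$}\\
\midrule
Independent questionnaires & constant & --\\
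One sitting & $(d/m)^{2/3}$ & $d/\eps^{3/2}$\\
Two sittings & $(d/m)^{6/7}$ & $d/\eps^{7/6}$\\
Three sittings & $(d/m)^{14/15}$ & $d/\eps^{15/14}$\\
\bottomrule
\end{tabular}
\caption{Rates for concave utilities, up to logarithmic factors, in the range of Corollary~\ref{cor:tight}.}
\label{tab:rates}
\end{table}

\subsection{Related work}

A linear utility can be learned from $O(d\log(d/\eps))$ comparisons \citep{Ge24}, so for linear utilities one sitting gives any desired accuracy. \citet{Zil26} combine cutting planes with the sieving method of \citet{Coh25} for the same task. \citet{Ge26} study social choice with very few queries per voter, also for linear utilities.

A single convex function can be minimized with $\widetilde O(d^2)$ evaluations \citep{Pro96,LSV18}, and this was recently shown to be nearly optimal \citep{Ker26,Zha26}. For sums held by several parties, prior work bounds the communicated bits \citep{Gha24} or the number of synchronous rounds \citep{AS15}. The algorithms in these works need many exchanges with each party.

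The closest line of work is stochastic gradient descent without replacement. \citet{Sha16} obtains error of order $m^{-1/2}$ in one pass for Lipschitz losses of linear predictors. \citet{Kor22} show that one pass of this method can leave a large training error for general convex losses, and they also analyze several passes. Variance reduction gives faster rates for smooth, strongly convex sums \citep{JZ13}. For general nonsmooth sums, we know of no earlier method that beats $m^{-1/2}$ with a constant number of visits and polynomially many queries per summand.

Our algorithm uses the tangent-plane models of \citet{Kel60}, exponential weights \citep{FS97}, and the randomized finite differences of \citet{LSV18}. Its telescoping estimator follows two-phase survey sampling \citep{Ney38} and multilevel Monte Carlo \citep{Gil08}. Our lower bound hides a chain of random directions, an idea due to \citet{Nem94}. The new ingredient is that each direction is decided by narrow majorities within a smaller and smaller subpopulation. Exponents involving $2^k-1$ also arise in batched bandits \citep{Per16}.

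\section{Utility functions}

An outcome is a vector $x\in[0,1]^d$ of normalized objectives. The outcomes that policies can achieve form a known compact set $\cP\subseteq[0,1]^d$. We assume that $\cP$ is convex, as it is when policies can be mixed. Stakeholder $i\in[m]$ has an unknown utility $u_i$. A query shows one stakeholder two outcomes in $[0,1]^d$ and learns which is preferred, or that they are tied. Writing $\avg$ for an arithmetic mean, the welfare and its optimum are
\[
W(x)=\avg_{i\in[m]}u_i(x)\qquad\text{and}\qquad W^*=\max_{x\in\cP}W(x).
\]
A randomized protocol that outputs $\widehat x\in\cP$ has \emph{regret} $W^*-\E W(\widehat x)$.

A \emph{sitting} is a run of consecutive queries to one stakeholder. A \emph{$k$-sitting protocol} never gives anyone more than $k$ sittings. It may use all previous answers to choose the next stakeholder and the next query.

\subsection{Concave utility functions and normalization}

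Comparisons do not determine the scale of a utility, so averaging requires a normalization. We call $u:[0,1]^d\to[0,1]$ \emph{admissible} if it is continuous, coordinate-wise nondecreasing, and concave, and if
\[
u(t\one)=t\qquad\text{for all }t\in[0,1].
\]
For a linear utility this says that the weights sum to one, which is the simplex normalization of \citet{Zil26}. Other examples are weighted geometric means, generalized Gini indices, the minimum of a set of objectives, and all minima and averages of these.

Comparing $x$ with $t\one$ tests whether $u(x)\ge t$. Binary search therefore finds $u(x)$ within $\kappa$ in $O(\log(1/\kappa))$ queries. Our algorithm uses comparisons only in this way.

\subsection{A motivating lower bound}

Call a protocol \emph{independent} if the queries to each stakeholder depend only on $\cP$, shared randomness, and that stakeholder's own answers. The output may depend on all answers. Any protocol that elicits the individual utilities separately and then aggregates them is independent.

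\begin{proposition}[Independent surveys fail]\label{prop:independent}
There are constants $c,d_0>0$ such that, for $m\ge d\ge d_0$, every independent protocol with at most $2^{cd}$ queries has regret at least $1/72$ on some instance. Each utility in this instance is admissible and is a minimum of at most two affine functions.
\end{proposition}

In the hard instance, each person knows one coordinate of a good outcome. Each also has a concern that shows only near that outcome. Nobody can be led there without the answers of the others. All proofs are in Appendix~\ref{app:proofs}.

\section{Eliciting concave preferences}

This section builds our algorithm from three parts: an interview that finds a tangent plane, a welfare model assembled from such planes, and a schedule for refining the model. Throughout, $m\ge d\ge2$ and
\[
p_k=2^{k+1}-1.
\]

\subsection{A tangent plane from comparisons}

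\begin{lemma}[Interviews]\label{lem:interview}
For $\xi\in(0,1/2)$, there are a compact convex set $\cK\subseteq\cP$, a finite set $\cX\subseteq\cK$ with $\ln|\cX|=O(d\log(d/\xi))$, and a rounding map $c\mapsto[c]$ from $\cK$ to $\cX$, all depending only on $\cP$ and $\xi$, with the following properties.
\begin{enumerate}
\item $\max_{y\in\cX}W(y)\ge W^*-2\xi$.
\item Given $i$ and $x\in\cX$, a randomized procedure asks $O(d\log(d/\xi))$ queries and returns an affine function $a$. With probability at least $1-\xi$,
\begin{equation}\label{eq:valid}
a\ge u_i\text{ on }\cK,\qquad\text{and}\qquad a(c)\le u_i(c)+\xi\text{ whenever }[c]=x.
\end{equation}
\end{enumerate}
\end{lemma}

We call this procedure an \emph{interview of $i$ at $x$}, and we set $\xi=m^{-3}$.

\subsection{A multilevel model of welfare}

The algorithm publishes lists $X_1,\dots,X_L$ of points of $\cX$, one for each \emph{level}. For level $j$, stakeholder $i$ is interviewed at one random entry of $X_j$, which gives a plane $a_{i,j}$. Define
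\[
\bar u_{i,l}=\min\{1,a_{i,1},\dots,a_{i,l}\},\qquad
D_{i,l}=\bar u_{i,l-1}-\bar u_{i,l},\qquad
V_l=\avg_{i\in[m]}\bar u_{i,l}.
\]
When the interviews succeed, $1=V_0\ge V_1\ge\dots\ge V_L\ge W$ on $\cK$. The aim of level $l$ is to bring the maximum of $V_l$ down to $W^*+\eps_l$, where $\eps_l=4^{-l}$.

The algorithm does not know $V_l$. It learns $a_{i,j}$ only if $i$ has a sitting after $X_j$ is published. For everyone else, $a_{i,j}$ denotes the plane that the interview would have returned. We therefore use the identity
\[
V_l=1-\sum_{j\le l}\avg_{i\in[m]}D_{i,j}
\]
and estimate each term from the people available for it. Suppose that a term has size $A$ and is observed on a random fraction $w$ of the community. Its sampling error is then about $\sqrt{(d/m)\,A\,(1/w-1)}$, uniformly over $\cX$. This error is small if the term is small or if $w$ is close to one.

\subsection{A schedule for the sittings}

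The following heuristic explains the exponent. Let $\beta\approx d/m$, and suppose that a fraction $\gamma$ of the community is held back. One pass over the others locates the optimum up to error $\sqrt{\beta\gamma}$. Each further pass turns an error $A$ into $\sqrt{\beta\gamma A}$, so $k$ passes give $(\beta\gamma)^{1-2^{-k}}$. The last corrections must be learned from the people held back, at a cost of $\beta/\gamma$. The two errors are equal when $\gamma=\beta^{1/p_k}$.

To make this precise, let $\alpha\le1/12$ be a small absolute constant, and set
\[
\Gamma=\lceil\ln m\rceil,\qquad
\Lambda=\Gamma(\ln|\cX|+10),\qquad
\beta=\frac{1200\,\Gamma^4\Lambda}{\alpha^2m},\qquad
\eps_*=\beta^{1-1/p_k}.
\]
Thus $\beta=O(d\log^6m/m)$. If $\eps_*>1/4$, any output meets our guarantee, so assume $\eps_*\le1/4$. Let $L$ be the largest integer with $\eps_L\ge\eps_*$. Then $\eps_L\ge\beta$ and $L+1\le\Gamma$.

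We place the stakeholders in a uniformly random order and repeat it $k$ times. This assigns a stakeholder to each of the \emph{slots} $1,\dots,km$. The slot at which accuracy $e\in(0,1]$ is due is
\[
T(e)=\left\lfloor m\sum_{r=1}^k\frac1{1+\omega_r(e)}\right\rfloor,
\qquad\text{where}\qquad
\omega_r(e)=\frac{e^{1/(1-2^{-r})}}{\beta}.
\]
Note that $T(e)<km$ and that $T(e)$ grows as $e$ decreases.

\begin{lemma}[Schedule]\label{lem:schedule}
If $\eps_*\le B\le A/2$ and $A\le1$, then
\[
T(B)-T(A)\ge\frac{m}{1+72B^2/(\beta A)}.
\]
\end{lemma}

In words, a correction of size $A$ has been observed on enough people by the time it must be known to accuracy $B$.

Let $n_l=\lfloor\beta m/(80\eps_l)\rfloor$. \emph{Block $l$} consists of the $2n_l\le m$ slots that follow slot $T(2\eps_l)$. Lemma~\ref{lem:schedule} gives $T(\eps_l)-T(2\eps_l)\ge\beta m/(37\eps_l)$, so the block ends by slot $T(\eps_l)$. For $j<l$, let $S_{j,l}$ be the set of stakeholders with a slot in the interval $(T(\eps_j),T(2\eps_l)]$. Each of them has a sitting after block $j$ and before block $l$.

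\subsection{The elicitation algorithm}

Algorithm~\ref{alg:main} builds $X_l$ during block $l$. It runs exponential weights over $\cX$ and asks each new participant for a tangent plane at the current mean. An outcome loses weight if its estimated welfare is low or if the new plane lowers the participant's model there.

\begin{algorithm}[h]
\caption{Multilevel preference elicitation with $k$ sittings}\label{alg:main}
Hold one sitting per slot, in slot order, except that the sittings within each block are held in a new uniformly random order\\
Begin every sitting, say of stakeholder $i$, as follows: for each published list $X_j$ for which $a_{i,j}$ is still unknown, obtain $a_{i,j}$ by an interview at a uniformly random entry of $X_j$\\
\For{$l=1,\dots,L$, when block $l$ is reached}{
  $\widehat V\gets1-\sum_{j<l}\avg_{i\in S_{j,l}}D_{i,j}$\\
  \For{$t=1,\dots,n_l$}{
    Let $\mu_t$ be the distribution on $\cX$ with $\mu_t(y)\propto\exp\big(\frac\alpha4\sum_{s<t}(\widehat V(y)-Y_s(y))\big)$\\
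    $c_t\gets$ the mean of $\mu_t$, and $x_t\gets[c_t]$\\
    In the $t$-th sitting of the block, also interview its stakeholder $i$ at $x_t$, obtaining $a$\\
    $Y_t\gets\max\{0,\bar u_{i,l-1}-a\}$
  }
  At the end of the block, publish $X_l=(x_1,\dots,x_{n_l})$
}
\Return the average of the points $c_t$ of block $L$
\end{algorithm}

\begin{lemma}[Progress]\label{lem:progress}
Let $g_l=W^*-\avg_tW(c_t)$, where $t$ ranges over the $n_l$ steps of block $l$. With probability at least $1-3/m$, for all $l\in[L]$ and $y\in\cX$,
\[
W(y)\le V_l(y)\le W^*-g_l/2+\eps_l.
\]
\end{lemma}

The upper bound keeps the corrections of the next level small. The two bounds together show that the points $c_t$ are nearly optimal on average.

\begin{theorem}[Regret and query complexity of Algorithm~\ref{alg:main}]\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $k\ge1$, all $m\ge d\ge2$, and all admissible utilities. Algorithm~\ref{alg:main} is a $k$-sitting protocol, asks each stakeholder at most $Cd\log^2m$ queries in total, and has regret at most
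\[
C\left(\frac{d\log^6m}{m}\right)^{1-1/(2^{k+1}-1)}.
\]
\end{theorem}

In particular, $O(\log\log m)$ sittings give regret $\widetilde O(d/m)$. The proof uses only that each $u_i:\cP\to[0,1]$ is continuous and concave and can be evaluated approximately. The same bound therefore holds for minimizing any average of bounded continuous convex losses with $k$ visits to each loss. If values and subgradients are available, $O(\log m)$ oracle calls per loss suffice.

\section{A matching lower bound}

\begin{theorem}[Lower bound for $k$ sittings]\label{thm:lower}
For every $k\ge1$ there are $c_k,d_k>0$ such that, for $m\ge d\ge d_k$, every $k$-sitting protocol with at most $2^{c_kd}$ queries has regret at least
\[
c_k\left(\frac dm\right)^{1-1/(2^{k+1}-1)}
\]
on some instance. Each utility in this instance is admissible and is a minimum of at most $2^k$ affine functions. The bound also holds if queries reveal exact values and gradients.
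\end{theorem}

The instance has $k+1$ hidden directions and $k+1$ nested subpopulations. Each direction but the last is decided by narrow votes in its subpopulation, so finding it takes a sitting from almost every member. The next subpopulation reveals itself only at outcomes close to that direction. Once $k$ directions have been found, most of the people who know the last one have no sittings left.

\begin{corollary}[Optimal regret]\label{cor:tight}
Fix $k$. Let $m\ge d\ge d_k$, and let $q$ satisfy $Cd\log^2m\le q\le2^{c_kd}/m$. The smallest worst-case regret of a $k$-sitting protocol with at most $q$ queries per stakeholder is $\widetilde\Theta\big((d/m)^{1-1/(2^{k+1}-1)}\big)$.
\end{corollary}

Some cap on the number of queries is necessary, since an unlimited sitting can tabulate a utility on an arbitrarily fine grid.

\section{Conclusions}

We determined, up to logarithmic factors, how well a survey with $k$ sittings can optimize a policy for stakeholders with concave utilities. Questionnaires of nearly linear length suffice, provided that they adapt to earlier participants. The remaining loss is governed by the exponent $1-1/(2^{k+1}-1)$.

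These results concern queries, and their constants are too large to guide a small study. Like the sieving algorithm of \citet{Zil26}, our algorithm works on a cover whose size is exponential in $d$. It also needs answers that are accurate up to an inverse polynomial in $m$. Attaining the same rates in polynomial time, and finding the rates under coarser answers, remain open.

\appendix
\section{Omitted proofs}\label{app:proofs}

\subsection{Independent surveys}

Both lower bounds use the following embedding. For $2D\le d$, let
\[
z(x)=(x_h-x_{D+h})_{h\in[D]}\qquad\text{and}\qquad
\cP_D=\{x\in[0,1]^d: x_h+x_{D+h}=1\text{ for all }h\in[D]\}.
\]
The map $z$ sends both $[0,1]^d$ and $\cP_D$ onto $[-1,1]^D$.

\begin{lemma}[Embedding]\label{lem:embed}
Let $v$ be concave on $[-1,1]^D$ and $\lambda_h$-Lipschitz in coordinate $h$, with $v(0)=0$. Let $H=\sum_h\lambda_h>0$. Then
\[
u(x)=\frac1{2H}\Big(\sum_h\lambda_h(x_h+x_{D+h})+v(z(x))\Big)
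\]
is admissible, and $u(x)=1/2+v(z(x))/(2H)$ on $\cP_D$.
\end{lemma}

\begin{proof}
Continuity, concavity, and the formula on $\cP_D$ are immediate. Raising $x_h$ or $x_{D+h}$ by $t$ adds $\lambda_ht$ to the sum and lowers $v$ by at most $\lambda_ht$, so $u$ is nondecreasing. Since $z(t\one)=0$, we have $u(t\one)=t$. Monotonicity then gives $0\le u\le1$.
\end{proof}

We split $z$ into blocks $z^0,z^1,\dots\in[-1,1]^n$. Each block has an independent uniform \emph{hidden direction} $\sigma^r\in\{-1,1\}^n$, and we write $\rho_r(z)=\inner{\sigma^r}{z^r}/n$. It suffices to bound the regret on average over a random instance, so we may fix the protocol's randomness.

\begin{proof}[Proof of Proposition~\ref{prop:independent}]
Take two blocks with $n=\lfloor d/4\rfloor$, and form $n$ groups of $M=\lfloor m/n\rfloor$ stakeholders. A member $i$ of group $j$ has
\[
v_i(z)=4\sigma^0_jz^0_j+\min\{0,\;3-4\rho_0(z)+\sigma^1_jz^1_j\}.
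\]
Apply Lemma~\ref{lem:embed} with weight $4\cdot\one[h=j]+4/n$ on $z^0_h$ and weight $\one[h=j]$ on $z^1_h$, so that $H=9$. Leftover stakeholders have $v_i=0$ and the weights of group $1$.

Bounding each minimum by its second argument gives $\sum_iv_i(z)\le nM(3+\rho_1(z))$, with equality at $z=(\sigma^0,\sigma^1)$. Since $nM\ge m/2$, an output $z$ loses at least $(1-\rho_1(z))/36$ in welfare.

Simulate the protocol with the minimum terms deleted. The simulated output is independent of $\sigma^1$, so $\rho_1$ has mean zero there. Every point shown to group $j$ is independent of $(\sigma^0_h)_{h\ne j}$. By Hoeffding's inequality, for large $n$ it has $\rho_0<1/2$ except with probability $e^{-n/10}$. At such a point the deleted term is zero. For small $c$, a union bound shows that the real and simulated runs agree with probability at least $3/4$. The real output thus has $\E\rho_1\le1/2$, and the regret is at least $1/72$.
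\end{proof}

\subsection{Interviews and the schedule}

\begin{proof}[Proof of Lemma~\ref{lem:interview}]
The case of a single point is trivial. Otherwise, work in the affine hull of $\cP$ and write $d$ for its dimension, which only improves the bounds. By John's theorem, we can choose affine coordinates with $\mathbb B\subseteq\cP\subseteq d\mathbb B$, where $\mathbb B$ is the unit ball. Let $\cK=(1-\xi)\cP$, so that $\cK+\xi\mathbb B\subseteq\cP$. On $\cK+(\xi/2)\mathbb B$, every supergradient of a concave $u:\cP\to[0,1]$ has norm at most $H=2/\xi$. Set
\[
r=\frac{\xi}{20Hd},\qquad h=\frac{\xi^2r}{20d^2H},\qquad\kappa=\frac{\xi^2h}{40d^2}.
\]
Let $\cX\subseteq\cK$ be an $r$-net of $\cK$ of size at most $(3d/r)^d$, and let $[c]$ be a point of $\cX$ nearest to $c$. Scaling an optimum by $1-\xi$ loses at most $\xi$, by concavity and nonnegativity. Rounding loses at most $Hr\le\xi$. This proves the first claim.

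For the interview, write $u=u_i$ and draw $y$ uniformly from $x+[-r,r]^d$. Find values $\widetilde u$ within $\kappa$ of $u$ at $y$ and at $y+he_1,\dots,y+he_d$. These points are within $\xi/2$ of $x$, and the search takes $O(d\log(d/\xi))$ queries. Return
\[
a(z)=\widetilde u(y)+\inner{\widetilde g}{z-y}+\xi/2,\qquad\text{where}\qquad
\widetilde g_j=\frac{\widetilde u(y+he_j)-\widetilde u(y)}h.
\]
We have $|\widetilde g_j|\le H+2\kappa/h\le2H$. If $[c]=x$, then $\|c-y\|_1\le2dr$, and hence $a(c)-u(c)\le\kappa+6Hdr+\xi/2\le\xi$.

Almost surely, $u$ is differentiable at all $d+1$ points. Let $g=\nabla u(y)$. By concavity, the exact difference quotient lies between $\partial_ju(y+he_j)$ and $g_j$. The laws of $y$ and $y+he_j$ have total variation distance $h/(2r)$. Therefore
\[
\E|g_j-\widetilde g_j|\le\frac{2\kappa}h+\E\big[\partial_ju(y)-\partial_ju(y+he_j)\big]\le\frac{2\kappa}h+\frac{Hh}r=\frac{\xi^2}{10d^2}.
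\]
By Markov's inequality, $2d\|g-\widetilde g\|_1\le\xi/4$ with probability at least $1-\xi$. In that case, every $z\in\cK$ satisfies $u(z)-a(z)\le\kappa+2d\|g-\widetilde g\|_1-\xi/2\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Write
\[
R=\frac{B^2}{\beta A},\qquad\gamma_r=1-2^{-r},\qquad f_r=\frac1{1+\omega_r},\qquad w=\sum_{r=1}^k\big(f_r(B)-f_r(A)\big),\qquad\omega=\omega_k(A).
\]
By definition, $e=(\beta\omega_r(e))^{\gamma_r}$ for every $e$ and $r$. We establish three inequalities.

First, $\omega_k(\eps_*)=\beta^{1/p_k}=\beta/\eps_*$. Since $\eps_*\le B\le A$ and $\gamma_k\le1$,
\begin{equation}\label{eq:s1}
R\ge\frac{\eps_*}\beta\cdot\frac{\eps_*}A
=\frac1{\omega_k(\eps_*)}\left(\frac{\omega_k(\eps_*)}\omega\right)^{\gamma_k}\ge\frac1\omega.
\end{equation}

Second, $\omega_1(B)=B^2/\beta\le R$. Let $r_0$ be the largest index in $[k]$ with $\omega_{r_0}(B)\le R$. For $r\ge2$, the identity $2\gamma_r=1+\gamma_{r-1}$ gives
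\[
R=\omega_r(B)\left(\frac{\omega_r(B)}{\omega_{r-1}(A)}\right)^{\gamma_{r-1}}.
\]
For $r>r_0$, it follows that $\omega_r(B)<\omega_{r-1}(A)$, and so $f_r(B)>f_{r-1}(A)$. For $r<r_0$, we use $f_r(B)\ge f_r(A)$. Cancelling these pairs in $w$ leaves
\begin{equation}\label{eq:s2}
w\ge f_{r_0}(B)-f_k(A)\ge\frac1{1+R}-\frac1{1+\omega}.
\end{equation}

Third, every term of $w$ is nonnegative and $\omega_k(B)\le\omega/2$. The last term alone gives
\begin{equation}\label{eq:s3}
w\ge\frac{\omega}{(1+\omega)(2+\omega)}\ge\frac16\min\{\omega,1/\omega\}.
\end{equation}

If $R\le1/4$, then \eqref{eq:s1} and \eqref{eq:s2} give $w\ge1-2R\ge1/(1+4R)$. If $R>1/4$ and $\omega\ge1+2R$, then \eqref{eq:s2} gives $w\ge1/(10R)$. In the remaining case, $1/R\le\omega\le6R$, and \eqref{eq:s3} gives $w\ge1/(36R)$. So $w\ge1/(1+36R)$ always.

It remains to account for rounding. Since $\beta\le R\le1/\beta$,
\[
\frac m{1+36R}-\frac m{1+72R}\ge\frac{m\min\{R,1/R\}}{76}\ge\frac{\beta m}{76}\ge1.
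\]
Hence $T(B)-T(A)\ge mw-1\ge m/(1+72R)$.
\end{proof}

\subsection{The observed stakeholders are representative}

We adopt two conventions for the analysis. First, all $m$ interviews of level $j$ take place as soon as $X_j$ is published, and later sittings only disclose their results. This does not change the distribution of the run. Second, whenever an interview at $x$ violates \eqref{eq:valid}, we replace its result by an exact tangent plane at $x$, which satisfies \eqref{eq:valid}. There are at most $2Lm$ interviews, so a replacement occurs with probability at most $2Lm\xi\le1/m$. All functions $D_{i,j}$ and $Y_t$ now take values in $[0,1]$ on $\cK$.

For $j<l$, we call $S_{j,l}$ a \emph{$(j,l)$-sample}. An \emph{$(l,l)$-sample} is the set of stakeholders of block $l$ who are still waiting just before its $t$-th sitting, for some $t\le n_l$. Such a set has at least $n_l\ge\beta m/(160\eps_l)$ members. Every sample is a uniformly random subset of $[m]$ of a fixed size. Using Lemma~\ref{lem:schedule} with $A=\eps_j$ and $B=2\eps_l$ when $j<l$, every $(j,l)$-sample $S$ satisfies
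\begin{equation}\label{eq:psi}
\psi(S):=\frac m{|S|}-1\le\frac{288\,\eps_l^2}{\beta\eps_j}.
\end{equation}

The lists depend on the random order, so a sample is not independent of the functions averaged over it. We remove this dependence one level at a time. For $0\le h\le j$ and $\theta=(x^{h+1},\dots,x^j,y)\in\cX^{j-h+1}$, define $Z^{h,j}(\theta)\in[0,1]^m$ as follows. Keep $a_{i,1},\dots,a_{i,h}$, and replace $a_{i,h+1},\dots,a_{i,j}$ by new independent interviews at $x^{h+1},\dots,x^j$. Then $Z_i^{h,j}(\theta)$ is the expectation of $D_{i,j}(y)$ over the new interviews. In particular, $Z_i^{j,j}(y)=D_{i,j}(y)$, and $Z^{0,j}(\theta)$ is deterministic.

\begin{lemma}[Representative samples]\label{lem:sample}
With probability at least $1-1/m$, the following holds for all $1\le j\le l\le L$, every $(j,l)$-sample $S$, and every vector $Z=Z^{h,j}(\theta)$:
\[
\Big|\avg_{i\in S}Z_i-\avg_{i\in[m]}Z_i\Big|\le\frac\alpha\Gamma\Big(\frac{\eps_l}{\eps_j}\avg_{i\in[m]}Z_i+\eps_l\Big).
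\]
\end{lemma}

\begin{proof}
Fix $j,l,h$, one of the $(j,l)$-samples $S$, and a sign. Set
\[
\lambda=\frac{\Gamma^2\Lambda}{\alpha\eps_l},\qquad
\nu=\frac{\Gamma\Lambda}{\eps_j},\qquad
b_i=\pm\lambda\Big(\frac{\one[i\in S]}{|S|}-\frac1m\Big)-\frac\nu m.
\]
For this sign, the claim is equivalent to $\max_\theta\inner b{Z^{h,j}(\theta)}\le\Gamma\Lambda$. We have $\sum_ib_i=-\nu$. From \eqref{eq:psi}, the inequalities $\beta\le\eps_l\le\eps_j$, and the definition of $\beta$,
\[
|b_i|\le\frac{\lambda(1+\psi(S))+\nu}m\le\frac1{4\Gamma}
\qquad\text{and}\qquad
\sum_ib_i^2=\frac{\lambda^2\psi(S)+\nu^2}m\le\frac{289\,\nu}{1200\,\Gamma}\le\frac\nu{4\Gamma}.
\]
Let $\phi(s)=e^s-1$, applied to vectors coordinate-wise, and let $\phi^t$ be its $t$-fold iterate. For $|s|\le1$ we have $s\le\phi(s)\le s+s^2$. By induction, $b_i\le\phi^t(b_i)\le b_i+4tb_i^2$ for $t\le\Gamma$, because these bounds keep $|\phi^t(b_i)|\le2|b_i|$. Consequently,
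\begin{equation}\label{eq:negative}
\sum_i\phi^t(b_i)\le0\qquad\text{for all }t\le\Gamma.
\end{equation}
We also use the following consequence of convexity, valid for all real $s$:
\begin{equation}\label{eq:mgf}
e^{sz}\le1+\phi(s)z\qquad\text{for }z\in[0,1].
\end{equation}

Let $1\le t\le h$ and $b'=\phi^{h-t}(b)$. Condition on the order of all sittings, on the planes of levels below $t$, and on the list $X_t$. This fixes $b'$. The planes $a_{1,t},\dots,a_{m,t}$ are then independent. So, for each $\theta$, the variables $Z_i^{t,j}(\theta)$ are independent, with means $\avg_{x\in X_t}Z_i^{t-1,j}(x,\theta)$. By \eqref{eq:mgf},
\[
\E\exp\inner{b'}{Z^{t,j}(\theta)}\le\exp\Big(\avg_{x\in X_t}\inner{\phi(b')}{Z^{t-1,j}(x,\theta)}\Big).
\]
Markov's inequality and a union bound over $\theta$ show that, except with probability $|\cX|^\Gamma e^{-\Lambda}\le m^{-10}$,
\begin{equation}\label{eq:peel}
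\max_\theta\inner{b'}{Z^{t,j}(\theta)}\le\max_{\theta'}\inner{\phi(b')}{Z^{t-1,j}(\theta')}+\Lambda.
\end{equation}

Finally, let $b''=\phi^h(b)$ and $z=Z^{0,j}(\theta)$. The vector $b''$ is a uniformly random permutation of a fixed vector, so its coordinates are negatively associated \citep{JP83}. In particular, $\E\prod_iF_i(b_i'')\le\prod_i\E F_i(b_i'')$ for all nonnegative nondecreasing $F_i$. With \eqref{eq:mgf} and \eqref{eq:negative}, this gives
\[
\E\exp\inner{b''}z\le\prod_i\Big(1+z_i\avg_{i'\in[m]}\phi^{h+1}(b_{i'})\Big)\le1.
\]
Hence $\max_\theta\inner{b''}{Z^{0,j}(\theta)}\le\Lambda$, except with probability $m^{-10}$. Chaining this with \eqref{eq:peel} gives $\max_\theta\inner b{Z^{h,j}(\theta)}\le(h+1)\Lambda\le\Gamma\Lambda$.

There are at most $2\Gamma m$ samples, two signs, $\Gamma$ values of $h$, and $\Gamma$ steps in each chain. The total failure probability is at most $4\Gamma^3m^{-9}\le1/m$.
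\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Under our conventions, $V_l\ge W$ on $\cK$. We first collect the remaining concentration bounds and then prove the upper bound by induction on $l$.

\emph{Concentration.} In block $l$, let $z_t(y)=\avg_{i\in[m]}Z_i^{l-1,l}(x_t,y)$. This is the expected drop of $V_{l-1}(y)$ if everyone were interviewed at $x_t$. Let $\E_t$ denote expectation given the assignment of slots, all planes of levels below $l$, and the run before step $t$. Under this conditioning, the next stakeholder is uniform in an $(l,l)$-sample. On the event of Lemma~\ref{lem:sample}, therefore,
\begin{equation}\label{eq:bias}
|\E_tY_t(y)-z_t(y)|\le\alpha z_t(y)+\alpha\eps_l\qquad\text{for all }y\in\cX.
\end{equation}

For any adapted variables $N_t\in[0,1]$ with conditional means $\bar N_t$, inequality \eqref{eq:mgf} shows that $\exp(s\sum_tN_t-\phi(s)\sum_t\bar N_t)$ has mean at most one. Taking $s=\pm\alpha$, each of the bounds
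\[
(1-\alpha)\sum_t\bar N_t-\Lambda/\alpha\le\sum_tN_t\le(1+\alpha)\sum_t\bar N_t+\Lambda/\alpha
\]
fails with probability at most $e^{-\Lambda}$. Write $\inner{\mu_t}F$ for the mean of $F$ under $\mu_t$. Since $m\ge n_l\ge\Lambda/(\alpha^2\eps_l)$, with probability at least $1-1/m$ we have, for all $l$ and all $y\in\cX$,
\begin{align}
\avg_t\inner{\mu_t}{Y_t}&\ge(1-\alpha)\avg_t\inner{\mu_t}{\E_tY_t}-\alpha\eps_l,\label{eq:c1}\\
\avg_tY_t(y)&\le(1+\alpha)\avg_t\E_tY_t(y)+\alpha\eps_l,\label{eq:c2}\\
V_{l-1}(y)-V_l(y)&\ge(1-\alpha)\avg_tz_t(y)-\alpha\eps_l.\label{eq:c3}
\end{align}
For \eqref{eq:c3}, note that given $X_l$ and the earlier levels, the variables $D_{i,l}(y)$ are independent and their average has mean $\avg_tz_t(y)$. Assume from now on that these bounds and Lemma~\ref{lem:sample} hold. Including the replacement of failed interviews, we have excluded probability at most $3/m$.

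\emph{Accuracy of $\widehat V$.} Suppose that $V_j\le W^*+\eps_j$ on $\cX$ for all $j<l$. This is true for $j=0$, and the claim of the lemma implies it for $j\ge1$ because $g_j\ge0$. On $\cX$, define
\[
G=W^*+\eps_{l-1}-V_{l-1}\in[0,2].
\]
For $1\le j<l$,
\[
\avg_{i\in[m]}D_{i,j}=V_{j-1}-V_j\le W^*+\eps_{j-1}-V_{l-1}\le4\eps_j+G.
\]
Summing Lemma~\ref{lem:sample} over $j<l$ gives $|\widehat V-V_{l-1}|\le\alpha G+5\alpha\eps_l$. So the function $\widehat G=W^*+\eps_{l-1}+5\alpha\eps_l-\widehat V$ satisfies
\begin{equation}\label{eq:ghat}
(1-\alpha)G\le\widehat G\le(1+\alpha)G+10\alpha\eps_l.
\end{equation}

\emph{Exponential weights.} Adding a constant to $\widehat V$ does not change $\mu_t$. Thus $\mu_t$ is the exponential weights distribution with rate $\alpha/4$ for the losses $\widehat G+Y_t\in[0,4]$. Since $e^{-s}\le1-(1-\alpha)s$ on $[0,\alpha]$, step $t$ multiplies the total weight by at most $\exp(-(1-\alpha)\frac\alpha4\inner{\mu_t}{\widehat G+Y_t})$. The total starts at $|\cX|$ and is always at least the weight of $y$. Hence, for all $y\in\cX$,
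\begin{equation}\label{eq:hedge}
(1-\alpha)\avg_t\inner{\mu_t}{\widehat G+Y_t}\le\widehat G(y)+\avg_tY_t(y)+\frac{4\ln|\cX|}{\alpha n_l}.
\end{equation}
The last term is at most $4\alpha\eps_l$.

\emph{Concavity.} The function $V_{l-1}-z_t$ is an average of functions $\min\{\bar u_{i,l-1},a\}$, where $a$ comes from an interview of $i$ at $x_t=[c_t]$. Each is at most its affine function $a$, and $\inner{\mu_t}a=a(c_t)\le u_i(c_t)+\xi$ by \eqref{eq:valid}. So $\inner{\mu_t}{V_{l-1}-z_t}\le W(c_t)+\xi$. As $\xi\le\alpha\eps_l$,
\begin{equation}\label{eq:jensen}
\eps_{l-1}+g_l\le\avg_t\inner{\mu_t}{G+z_t}+\alpha\eps_l.
\end{equation}

\emph{Combining the bounds.} For nonnegative $A$ and $B$, write $A\preceq B$ if $A\le(1+O(\alpha))B+O(\alpha\eps_l)$, with absolute implied constants. For every $y\in\cX$,
\begin{align*}
\eps_{l-1}+g_l
&\preceq\avg_t\inner{\mu_t}{G+z_t}&&\text{by \eqref{eq:jensen}}\\
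&\preceq\avg_t\inner{\mu_t}{\widehat G+Y_t}&&\text{by \eqref{eq:bias}, \eqref{eq:c1}, \eqref{eq:ghat}}\\
&\preceq\widehat G(y)+\avg_tY_t(y)&&\text{by \eqref{eq:hedge}}\\
&\preceq G(y)+\avg_tz_t(y)&&\text{by \eqref{eq:bias}, \eqref{eq:c2}, \eqref{eq:ghat}}\\
&\preceq W^*+\eps_{l-1}-V_l(y)&&\text{by \eqref{eq:c3}.}
\end{align*}
Since $\eps_{l-1}=4\eps_l$, rearranging gives $V_l(y)\le W^*-(1-O(\alpha))g_l+O(\alpha\eps_l)$. For a small enough absolute constant $\alpha$, this is at most $W^*-g_l/2+\eps_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each stakeholder has $k$ slots. Each receives at most one interview per level and at most one additional interview per block. These $2L$ interviews take $O(d\log^2m)$ queries.

On the event of Lemma~\ref{lem:progress}, take $y\in\cX$ with $W(y)\ge W^*-2\xi$. This gives $g_L\le2\eps_L+4\xi$. By concavity, the output has welfare at least $W^*-g_L$. The regret is thus at most $2\eps_L+4\xi+3/m$, which is $O(\eps_*)$ because $\eps_L<4\eps_*$.
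\end{proof}

\subsection{The lower bound}

We begin by showing that a narrow vote cannot be predicted until almost all ballots are counted.

\begin{lemma}[Narrow votes]\label{lem:vote}
Let $M$ and $\Delta$ be positive even integers, and let $U$ be an integer with $\Delta^2\le U\le M/2$. Let $P_\pm$ be the law of the first $M-U$ entries of a uniformly random sequence in $\{-1,1\}^M$ with sum $\pm\Delta$. The total variation distance between $P_+$ and $P_-$ is $O(\Delta/\sqrt U)$.
\end{lemma}

\begin{proof}
Let $N$ be the number of positive entries in the prefix. Given $N$, the prefix is uniform under both laws, so it suffices to compare the laws of $N$. With $a_\pm=(M\pm\Delta)/2$,
\[
P_\pm(N=h)=\binom{M-U}h\binom U{a_\pm-h}\Big/\binom M{a_\pm}.
\]
By Stirling's formula, the numerator is $O(2^M/\sqrt{MU})$. The denominator is $\Omega(2^M/\sqrt M)$ because $\Delta\le\sqrt M$. So every atom has mass $O(1/\sqrt U)$.

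Binomial coefficients are log-concave, so the ratio $P_+(N=h)/P_-(N=h)$ is nondecreasing in $h$. The distance therefore equals $P_-(N\le t)-P_+(N\le t)$ for some $t$. Flipping $\Delta$ random negative entries of the full sequence turns $P_-$ into $P_+$ and raises $N$ by at most $\Delta$. Hence the distance is at most $P_-(t-\Delta<N\le t)=O(\Delta/\sqrt U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Given a positive integer $M_k$, set $\Delta_k=M_k$. For $r=k-1,\dots,0$, set
\[
\Delta_r=32kM_{r+1},\qquad U_r=C_1M_{r+1}^2,\qquad M_r=4kM_kU_r.
\]
The integer $C_1=C_1(k)$ is chosen so large that Lemma~\ref{lem:vote} applies to $(M_r,\Delta_r,U_r)$ and gives distance at most $1/(16k)$. The recursion yields $M_0=C_2M_k^{p_k}$ for some $C_2=C_2(k)$.

Let $n$ be the largest multiple of $16k$ with $n\max\{C_2,2k+2\}\le d$, and let $s=n/(4k)$. For large $d$, both are $\Omega_k(d)$. Take $M_k=\lfloor(m/d)^{1/p_k}\rfloor\ge1$, so that $nM_0\le m$.

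\emph{The instance.} Use $k+1$ blocks with hidden directions $\sigma^0,\dots,\sigma^k$. Fix disjoint groups $A^0_1,\dots,A^0_n$ of $M_0$ stakeholders each. For $r\ge1$, let $A^r_j$ be a uniformly random subset of $A^{r-1}_j$ of size $M_r$. For $0\le r\le k$, give the members $i$ of $A^r_j$ uniformly random \emph{votes} $\chi^r_i\in\{-1,1\}$ subject to
\[
\sum_{i\in A^r_j}\chi^r_i=\Delta_r\sigma^r_j.
\]
All these choices use independent randomness. A member $i$ of group $j$ has
\begin{equation}\label{eq:hard}
v_i(z)=\chi^0_iz^0_j+\sum_{r=1}^k\one[i\in A^r_j]\,\min\big\{0,\;32k(1-\rho_{r-1}(z))-1+\chi^r_iz^r_j\big\}.
\end{equation}
This function is concave and vanishes at $0$. Apply Lemma~\ref{lem:embed} with weight $\one[h=j]+32k/n$ on each $z^r_h$, so that $H=(k+1)(32k+1)$. These weights do not depend on the random choices. Leftover stakeholders have $v_i=0$ and the weights of group $1$.

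Bound each minimum in \eqref{eq:hard} by its second argument, which is exact at $z=(\sigma^0,\dots,\sigma^k)$. After summing over $i$, the coefficient of $\rho_r$ is $n(\Delta_r-32kM_{r+1})=0$ for $r<k$, and it is $nM_k$ for $r=k$. Hence, for every feasible $x$,
\begin{equation}\label{eq:loss}
W^*-W(x)\ge\frac{nM_k}{2Hm}\big(1-\rho_k(z(x))\big).
\end{equation}

\emph{A simulated run.} We simulate the protocol in stages $0,\dots,k$. In stage $r$, queries are answered as if the terms of \eqref{eq:hard} with index above $r$ were absent. In a stage $r<k$, group $j$ becomes \emph{exhausted} once more than $M_r-U_r$ members of $A^r_j$ have begun a sitting in that stage. The stage ends after the sitting that reduces the number of unexhausted groups to $s$. Stage $k$ lasts until the protocol stops, and the protocol may also stop earlier.

Each sitting belongs to one stage. The simulated run through stage $r$ depends only on the sets, votes, and directions with superscript at most $r$.

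\emph{The simulation misses much of $\sigma^k$.} If stage $r$ is reached and group $j$ was exhausted in every earlier stage, let $N_{r,j}$ count the members of $A^r_j$ who had no sitting in at least one earlier stage. Otherwise, let $N_{r,j}=0$. Thus $N_{0,j}=0$.

Suppose that stage $r$ ends with group $j$ exhausted in every stage so far. Then at most $N_{r,j}+U_r$ members of $A^r_j$ have missed a stage. Given the run and all data with superscript at most $r$, each of them lies in $A^{r+1}_j$ with probability $M_{r+1}/M_r$. Therefore
\[
\frac{\E N_{r+1,j}}{M_{r+1}}\le\frac{\E N_{r,j}+U_r}{M_r},
\qquad\text{and so}\qquad
\E N_{k,j}\le M_k\sum_{r<k}\frac{U_r}{M_r}=\frac14.
\]
Call $j$ \emph{exposed} if a member of $A^k_j$ sits in stage $k$. That person missed an earlier stage, since nobody has more than $k$ sittings. If stage $k$ is reached, at most $ks=n/4$ groups escaped exhaustion in some stage. The expected number of exposed groups is thus at most $n/4+\sum_j\E N_{k,j}\le n/2$.

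If $j$ is not exposed, flipping $\sigma^k_j$ and its votes leaves the run unchanged. Such coordinates contribute zero to $\E\rho_k$. So the simulated output has $\E\rho_k\le1/2$.

\emph{The simulation is usually correct.} Term $h+1$ of \eqref{eq:hard} vanishes in a neighborhood of $z$ if
\begin{equation}\label{eq:closed}
1-\rho_h(z)>\frac1{16k}=\frac s{4n}.
\end{equation}
The real and simulated runs agree, even on values and gradients, if each point queried in a stage $r$ satisfies \eqref{eq:closed} for all $r\le h<k$. For $h>r$, the direction $\sigma^h$ is independent of the simulated run so far. By Hoeffding's inequality, \eqref{eq:closed} then fails with probability at most $e^{-n/3}\le e^{-s/16}$.

Now let $h=r$. Condition on the data with superscript below $r$ and on the sets $A^r_j$. The votes within a group are exchangeable. We may therefore draw them as a sequence and hand them out in the order in which the members first sit in stage $r$. Until a group is exhausted, the run uses only the prefix of length $M_r-U_r$ of its sequence.

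Given its prefix $\pi$ and its sign $\sigma=\sigma^r_j$, mark group $j$ as \emph{good} with probability $\min\{P_+(\pi),P_-(\pi)\}/P_\sigma(\pi)$, independently across groups. Conditional on its prefix and on being good, a group has a uniform sign. By Lemma~\ref{lem:vote}, a group fails to be good with probability at most $1/(16k)$. The expected number of such groups is at most $s/4$. By a Chernoff bound, there are at most $s/2$ of them, except with probability $e^{-s/12}$.

Condition on all prefixes and marks, with at most $s/2$ groups not good. The groups remain independent, and the run obtains further information about a group only by exhausting it. At every query of stage $r$, at least $s/2$ groups are good and unexhausted. Their signs are independent and uniform given the past. Let $J$ be the first $s/2$ of them. For a queried point $z$,
\[
n(1-\rho_r(z))\ge\frac s2-\sum_{j\in J}\sigma^r_jz^r_j.
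\]
By Hoeffding's inequality, the right side exceeds $s/4$ except with probability $e^{-s/16}$.

With at most $Q$ queries of two points each, the real and simulated runs thus differ with probability at most $ke^{-s/12}+2kQe^{-s/16}$. This is at most $1/8$ when $Q\le2^{c_kd}$ and $d\ge d_k$, for suitable constants.

\emph{Conclusion.} Since $|\rho_k|\le1$, the real output has $\E\rho_k\le1/2+2/8=3/4$. By \eqref{eq:loss}, the expected regret is at least
\[
\frac{nM_k}{8Hm}=\Omega_k\big((d/m)^{1-1/p_k}\big).\qedhere
\]
\end{proof}

Corollary~\ref{cor:tight} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since a protocol with $q$ queries per stakeholder asks at most $mq$ queries in total.

\end{document}
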